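\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{propo}{Proposition}[section]
\newtheorem{lemma}[propo]{Lemma}
\newtheorem{assumption}[propo]{Assumption}
\newtheorem{thm}[propo]{Theorem}

\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\rev}{\mathrm{rev}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\LIST}{\mathsf{LIST}}
\newcommand{\Gind}{\Gamma_{\rm ind}}
\newcommand{\Giid}{\Gamma_{\rm iid}}
\newcommand{\Gall}{\Gamma_{\rm all}}
\newcommand{\de}{\,\mathrm{d}}

\title{The Value of Observing the Consideration Set in Multi-Product Pricing with Heterogeneous Price Sensitivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a seller whose customers each form a consideration set of at most $N$ products and choose from it according to the Multinomial Logit (MNL) model, with feature-dependent price sensitivities. In the model of Javanmard, Nazerzadeh and Shao, the seller sets prices after seeing this set. We ask how much revenue depends on that order of moves. We measure it by the worst-case ratio between their benchmark and the best \emph{price list}, which fixes one price per product in advance. If the products in the set are independent, the ratio is exactly $2$. If they are i.i.d.\ but their number is random, it is $\Theta(\log N)$. For arbitrary consideration sets it is $N+1-o(1)$. A closed-form list attains the factor $N+1$, and approximating the best list within $cN/\log^5N$ is NP-hard under randomized reductions. The large ratios are caused by heterogeneous price sensitivity. If sensitivities differ by a factor of at most $\kappa=N^{o(1)}$, the ratio in the last two settings is $(1+o(1))\ln(\kappa\ln N)$, and so about $\ln\ln N$ for equal sensitivities.
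\end{abstract}

\section{Introduction}

A customer of an online marketplace looks at a small part of the catalog. A traveler who has fixed a city and dates compares a handful of listings, and these form her \emph{consideration set}. Javanmard, Nazerzadeh and Shao~\cite{JNS} model such a market by letting the customer form the set $\cC$ first and the seller price it second. Their benchmark charges $1/\beta_i+B(\cC)$ for product $i$, where $\beta_i$ is its price sensitivity and $B(\cC)$ is the optimal revenue from the whole set.

Under this rule the same listing is quoted at different prices to different people. Adding one alternative to a search raises the price of all the others. A platform may be unable to price in this way, because its prices must be published or because customers could lower their quotes by searching for one item at a time. It must then post a \emph{price list}, with one price per product. A footnote in~\cite{JNS} remarks that prices could equivalently be determined in advance. This is true of a table with a separate price vector for every possible set, but not of a list.

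In this work we determine how much a list loses. The table shows the worst-case ratio between the revenue of the benchmark and that of the best list, for sets of at most $N\ge2$ products.
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{lcc}
\hline
Consideration set & Equal sensitivities & Arbitrary sensitivities\\
\hline
Independent products & at most $2$ & exactly $2$\\
I.i.d.\ products, random size & $(1+o(1))\ln\ln N$ & $\Theta(\log N)$\\
Arbitrary & $(1+o(1))\ln\ln N$ & $N+1-o(1)$\\
\hline
\end{tabular}
\end{center}
The model of~\cite{JNS} belongs to the first row if the size of the set is fixed, and to the second if it is random. The loss is incurred in every period, even by a seller who knows all the parameters, so learning cannot remove it.

\subsection{Related Work}

The regret bounds of~\cite{JNS} have been extended to adversarial arrivals~\cite{PG} and to joint assortment and pricing~\cite{ECR}, and~\cite{ZHSBZ} obtains a leading-order regret of $\widetilde O(\sqrt{dT})$ over $T$ periods in dimension $d$. In all these papers the seller knows the set that she is pricing. We are not aware of earlier work on the ratio studied here.

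Consideration sets can be viewed as customer segments, which relates our question to the value of personalized pricing~\cite{EGH,GB}. The closest bound is due to Gallego and Berbeglia~\cite{GB}. For mixtures of MNL models, personalized prices earn at most $1+\ln\rho$ times as much as the best uniform price, where $\rho$ is the ratio of the largest to the smallest personalized price. If the utility intercepts are bounded by a constant, this gives the upper bound of Theorem~\ref{thm:spread} up to an additive constant. In general $\rho$ is unbounded, even for $N=1$ and equal sensitivities. Our upper bounds do not depend on the intercepts, and our lower bounds hold against all lists. We use their device of averaging over thresholds with density $1/\tau$.

Our factor $2$ is a prophet inequality. Its proof splits revenue into a threshold and a surplus, as in~\cite{SC,KW}. A tight factor $2$ is known for sequential assortment selection under MNL~\cite{GHPZ,EH}, where each product comes with a given revenue and weight and is accepted or rejected. Our benchmark also chooses each price, and hence each weight, after seeing the other products. For classical prophet inequalities, it is known that no constant factor is possible with a general random horizon; see~\cite{ABGMW,GMS}.

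Finding the best list is a pricing problem for a mixture of MNL models. The approximation scheme of~\cite{GdB} takes time exponential in the number of segments, and~\cite{ZHT} proves that exact optimization over a finite price grid is NP-hard. We prove nearly tight inapproximability with continuous prices and with segments that differ only in their consideration sets. The reduction adapts the encodings of independent sets used for assortment problems in~\cite{AFLS,DGZ}.

\subsection{Contributions and Challenges}

This work contributes 1) explicit lists for each setting in the table; 2) matching lower bounds, together with a formula that interpolates between the two columns; and 3) a proof that, for arbitrary sets, no efficient algorithm is likely to improve much on a closed-form list.

The main difficulty is that a list does more than set a price level. The seller can give valuable products larger logit weights, so that the customer herself selects the most valuable product in whatever set she forms. This is why equal sensitivities cost only $\ln\ln N$, however different the products are. A lower bound must defeat every such arrangement, including lists that price identical products differently. For the bound $N+1-o(1)$ we sample products at a random scale of a tree, which makes the weights of any list look conditionally i.i.d. The martingale argument behind this step comes from selective prediction~\cite{Dru,QV}.

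We do not determine the leading constant in $\Theta(\log N)$, or the best constant for independent products with equal sensitivities. The proofs are self-contained, except that Theorem~\ref{thm:hard} uses a hardness result from~\cite{BK}.

\section{Model}\label{sec:model}

We use the demand model of~\cite{JNS}. Product $i$ has features $x_i\in[-1,1]^d$, intercept $\alpha_i=\langle x_i,\theta_0\rangle$ and price sensitivity $\beta_i=\langle x_i,\gamma_0\rangle$. At price $p_i$ its \emph{weight} is $w_i=e^{\alpha_i-\beta_ip_i}$. A customer with consideration set $\cC$ buys $i\in\cC$ with probability $q_i$, and the seller's expected revenue is $\rev(\cC,p)$, where
\[
S=\sum_{i\in\cC}w_i,\qquad q_i=\frac{w_i}{1+S},\qquad \rev(\cC,p)=\sum_{i\in\cC}p_iq_i .
\]
Prices lie in $[0,\infty]$. The price $\infty$ withdraws a product, giving it zero weight and revenue. Negative prices would not help, since raising them all to zero cannot decrease the revenue from any set.

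An \emph{instance} consists of $d$, $\theta_0$, $\gamma_0$ and the law of a random set $\cC$ of at most $N$ products that is not always empty. The seller knows the instance.

\begin{assumption}\label{ass}
In each instance there is $L_0>0$ such that $\beta_i\ge L_0$ for all products.
\end{assumption}

The \emph{spread} of an instance is $\sup_i\beta_i/\inf_i\beta_i$. A \emph{price list} is a measurable map from features to prices. Its revenue is $R(p)=\E[\rev(\cC,p)]$, and $\LIST=\sup_pR(p)$. A randomized list earns at most $\LIST$. If consideration sets are i.i.d.\ over time, the same bound holds in each period for any adaptive policy that posts its list before the customer arrives.

We consider three classes of instances.
\begin{enumerate}
\item \emph{Independent.} There are $N$ independent slots, each of which is empty or holds a random product. Their laws may differ. This includes a fixed number of i.i.d.\ products, and a catalog whose items are considered independently.
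\item \emph{I.i.d.} A size $n\in\{1,\dots,N\}$ is drawn from any law, and then $n$ products are drawn independently from one distribution $\mathcal D$.
\item \emph{Arbitrary.} The law of $\cC$ is unrestricted.
\end{enumerate}

In the lower bounds we specify the pairs $(\alpha_i,\beta_i)$ directly. Any bounded family of pairs arises with $d=3$. Take $\theta_0=(W,0,0)$, $\gamma_0=(0,W,0)$ and $x_i=(\alpha_i/W,\beta_i/W,\ell_i)$, with $W$ large. For i.i.d.\ products the label $\ell_i$ is uniform on $[0,1]$. The products are then almost surely distinct, and a list may price copies of the same pair differently.

\section{Benchmark policy}

The benchmark sees $\cC$ and earns $B(\cC)=\max_p\rev(\cC,p)$. Let $\OPT=\E[B(\cC)]$. We write
\[
\Gind(N,\kappa),\qquad\Giid(N,\kappa),\qquad\Gall(N,\kappa)
\]
for the supremum of $\OPT/\LIST$ over the instances of each class with spread at most $\kappa$. The value $\kappa=\infty$ imposes no bound. For $b\ge0$ define
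\[
f_i(b)=\max_p\,(p-b)e^{\alpha_i-\beta_ip}=\beta_i^{-1}e^{\alpha_i-1-\beta_ib}.
\]
The maximum is attained at $p=b+1/\beta_i$. The following characterization is known; see \cite[Proposition 3.1]{JNS} and~\cite{LH,GW}.

\begin{propo}\label{pro:bench}
$B(\cC)$ is the unique solution of $B=\sum_{i\in\cC}f_i(B)$, and it is attained by the prices $p_i=1/\beta_i+B(\cC)$. For $0\le\tau\le B(\cC)$, the prices $p_i=1/\beta_i+\tau$ earn at least $\tau$.
\end{propo}

\section{Price Lists}\label{sec:lists}

Our first list prices each product as if it were sold alone at a unit cost $\tau$. The cost stands for the revenue that the other products would have earned from the customer. Define the stand-alone profit and its expected total by
\[
g_i(\tau)=\max_p\,(p-\tau)\frac{e^{\alpha_i-\beta_ip}}{1+e^{\alpha_i-\beta_ip}},\qquad G(\tau)=\E\sum_{i\in\cC}g_i(\tau).
\]
Proposition~\ref{pro:bench}, applied to one product with intercept $\alpha_i-\beta_i\tau$, shows that the profit and the maximizing price $p^\tau_i$ satisfy
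\begin{equation}\label{eq:g}
g_i(\tau)=f_i\big(\tau+g_i(\tau)\big),\qquad p_i^\tau=\frac1{\beta_i}+\tau+g_i(\tau).
\end{equation}
Each $g_i$ is positive, nonincreasing and $1$-Lipschitz. Hence the equation in the first step below has a unique root.

\begin{center}
\fbox{\parbox{0.88\textwidth}{
\textbf{Opportunity-cost list}\\
\textbf{Input:} the parameters $\theta_0,\gamma_0$ and the law of each slot.\\
1: Find the root $\tau^*$ of $\tau=G(\tau)$.\\
2: Post the price $p_i^{\tau^*}$ from~\eqref{eq:g} for every product $i$.}}
\end{center}

The remaining lists do not use the law of $\cC$. The \emph{capped list} charges $1/\beta_i$, raised if necessary until the weight is at most one:
\[
p_i^{\rm cap}=\max\{1,\alpha_i\}/\beta_i .
\]
When the spread is at most $\kappa$, we choose the currency unit so that $1/\kappa\le\beta_i\le1$, and put $v_i=\alpha_i/\beta_i$. The \emph{markup lists} and the \emph{value list} are
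\[
p_i^{{\rm mk},\tau}=\frac1{\beta_i}+\tau,\qquad
p_i^{\rm val}=\begin{cases}v_i\big(1-\frac{1}{2\kappa\beta_i}\big)&\text{if }v_i>0,\\ \infty&\text{otherwise.}\end{cases}
\]
The value list gives each offered product the weight $e^{v_i/(2\kappa)}$, which steers the customer toward the largest $v_i$ in her set.

\section{Revenue Analysis for Price Lists}

We state the results and the key lemmas here. All proofs are in the appendix.

\begin{thm}{\bf (Independent products)}\label{thm:ind}
On every independent instance, the opportunity-cost list earns at least $\OPT/2$. Moreover, $\Gind(N,\infty)=2$ for all $N\ge2$. For sets of exactly $N$ i.i.d.\ products, the supremum of $\OPT/\LIST$ is at least $2N/(N+1)$.
\end{thm}

The guarantee follows from the next lemma.

\begin{lemma}\label{lem:key}
For every $\tau\ge0$ and every set $\cC$, we have $B(\cC)\le\tau+\sum_{i\in\cC}g_i(\tau)$. On an independent instance, $R(p^\tau)\ge\min\{\tau,G(\tau)\}$.
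\end{lemma}

Without independence the ratio is unbounded in $N$, and the spread determines how fast it grows.

\begin{thm}{\bf (Bounded spread)}\label{thm:spread}
For all $N$ and $\kappa$,
\[
\Giid(N,\kappa)\le\Gall(N,\kappa)\le\ln\big(\kappa\ln(N+1)\big)+6 .
\]
If $N\to\infty$ and $\kappa=N^{o(1)}$, both $\Giid(N,\kappa)$ and $\Gall(N,\kappa)$ equal $(1+o(1))\ln(\kappa\ln N)$.
\end{thm}

\begin{thm}{\bf (I.i.d.\ products)}\label{thm:iid}
We have $\Giid(N,\infty)\le2+\frac12\log_2N$. Uniformly over $N\ge3$ and $1\le\kappa\le\infty$,
\[
\Giid(N,\kappa)=\Theta\big(\ln\min\{N,\ \kappa\ln N\}\big).
\]
\end{thm}

One construction gives the lower bounds in both theorems.

\begin{propo}\label{pro:LB}
Let $a\ge2$ and $c_a=(1-1/a)^3(a+1)^{-1/a}$. If $(a+1)\kappa^{2a+1}\le\sqrt N$, then
\[
\Giid(N,\kappa)\ge c_a\ln\frac{\kappa\ln N}{8a}.
\]
\end{propo}

When neither the sets nor the spread are restricted, we determine the ratio up to an additive error that tends to zero.

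\begin{thm}{\bf (Arbitrary consideration sets)}\label{thm:all}
The capped list earns at least $B(\cC)/(|\cC|+1)$ from every set $\cC$. For $N\ge2$, let $\xi_N\in(0,1)$ solve $\xi^N+N\xi^{N-1}=1$. Then
\[
N+1-\frac{\ln(N+1)}{N-1}\ \le\ N+\xi_N\ \le\ \Gall(N,\infty)\ \le\ N+1 .
\]
\end{thm}

For example, $\Gall(2,\infty)\ge1+\sqrt2$, so the factor $2$ already fails for two correlated products. The theorem also shows that the capped list approximates the best list within $N+1$. This is close to the best that can be computed efficiently.

\begin{thm}{\bf (Hardness)}\label{thm:hard}
There is $c>0$ such that the following holds for every sufficiently large fixed $N$. Given a finite catalog and an explicit distribution over sets of size at most $N$, approximating $\LIST$ within a factor $cN/\ln^5N$ is NP-hard under randomized reductions.
\end{thm}

The reduction is given by the following lemma.

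\begin{lemma}\label{lem:graph}
Let $N\ge3$, and let $H$ be a graph on $\{1,\dots,n\}$ with maximum degree at most $N-1$ and independence number $\iota$. Give product $k$ the pair $(\alpha_k,\beta_k)=(0,N^{-k})$. Let $\cC_k$ consist of $k$ and its neighbors $j<k$, and let $\prob(\cC=\cC_k)=N^{-k}/Z$, where $Z=\sum_{k=1}^nN^{-k}$. Then, for an absolute constant $C$,
\[
\iota/4\ \le\ Z\cdot\LIST\ \le\ C\,\iota\ln^3N .
\]
\end{lemma}

The lower bound of Theorem~\ref{thm:all} uses a very large spread, but Lemma~\ref{lem:graph} covers the intermediate range. For the complete graph on $n$ vertices, with $n$ in place of $N$, we have $\iota=1$ and $Z\cdot\OPT\ge n/4$. Hence $\Gall(N,\kappa)=\Omega(n/\ln^3n)$ whenever $3\le n\le N$ and $n^n\le\kappa$. Now put $L=\min\{N,\ln(\kappa\ln N)\}$. Use Theorem~\ref{thm:iid} if $\kappa\le\ln N$, and take $n=\lfloor L/(2\ln L)\rfloor$ otherwise. For all $N$ and $\kappa$ with $L$ large, this places $\Gall(N,\kappa)$ between $\Omega(L/\ln^4L)$ and $O(L)$.

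\subsection{Proof Sketch for Theorem~\ref{thm:all}}

The lower bound uses two kinds of product. Fix $A\ge1$. A product is \emph{popular with value $v$} if $(\alpha,\beta)=(A,A/v)$. It is \emph{niche with value $v$} if $(\alpha,\beta)=(-A,e^{-A-1}/v)$.

\begin{lemma}\label{lem:two}
In any set and at any prices, a product $i$ with value $v$ satisfies
\[
p_iq_i\le v\Big(q_i+\frac1A\Big)\ \text{ if it is popular},\qquad
p_iq_i\le\frac{v}{1+S-w_i}\ \text{ if it is niche}.
\]
Any set that contains such a product has $B(\cC)\ge(1-\varepsilon_A)v$, where $\varepsilon_A$ depends only on $A$ and tends to $0$ as $A\to\infty$.
\end{lemma}

Thus a popular product needs a large weight to earn its value, while a niche product needs its rivals to have small weights. Each of our sets has one dominant product, of either kind, and $N-1$ popular products of much lower value. The benchmark earns almost the value of the dominant product. A list cannot simply withdraw the others, because they are dominant in other sets.

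Suppose that the weights of the popular products behave like i.i.d.\ samples with Laplace transform $\phi$. A dominant popular product then earns the fraction $\int e^{-s}(1-\phi^N)\de s/N$ of its value, and a dominant niche product earns at most the fraction $\int e^{-s}\phi^{N-1}\de s$. A suitable mixture of the two integrands is maximized at $\phi=\xi_N$, where both equal $1/(N+\xi_N)$. The tree construction in Appendix~\ref{app:all} enforces this behavior for every list.

\newpage
\appendix

\section{Proof of Main Theorems}

We repeatedly use the identity
\begin{equation}\label{eq:laplace}
\frac1{1+\sum_jw_j}=\int_0^\infty e^{-s}\prod_je^{-sw_j}\de s .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:ind}}

Since $G(\tau^*)=\tau^*$, Lemma~\ref{lem:key} gives $\OPT\le2\tau^*\le2R(p^{\tau^*})$.

For tightness, let the first slot always hold a popular product of value $1$. Let the second hold a niche product of value $1/\delta$ with probability $\delta$, and be empty otherwise. All other slots are empty. By Lemma~\ref{lem:two}, $\OPT\ge(1-\varepsilon_A)(2-\delta)$, while every list earns at most
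\[
\frac{w_1}{1+w_1}+\frac1A+\delta\cdot\frac{1/\delta}{1+w_1}=1+\frac1A .
\]
Letting $\delta\to0$ and $A\to\infty$ gives $\Gind(N,\infty)\ge2$.

Next take $N$ i.i.d.\ products. Each is niche with value $1/(N\delta)$ with probability $\delta$, and popular with value $1$ otherwise. Then
\[
\OPT\ge(1-\varepsilon_A)\Big[(1-\delta)^N+\frac{1-(1-\delta)^N}{N\delta}\Big],
\]
and the bracket tends to $2$ as $\delta\to0$. Under any list the weights are i.i.d. Put $\phi(s)=\E[e^{-sw_1}]$. By Lemma~\ref{lem:two} and~\eqref{eq:laplace}, the popular products earn at most $1-\int_0^\infty e^{-s}\phi^N\de s+N/A$ in expectation. By independence, the niche products earn at most $\int_0^\infty e^{-s}\phi^{N-1}\de s$. Since $\phi^{N-1}(1-\phi)\le1/N$, we get $\LIST\le1+1/N+N/A$. The same limits give the ratio $2N/(N+1)$.

\subsection{Proof of Theorem~\ref{thm:spread}}

Normalize $1/\kappa\le\beta_i\le1$ and put $\Lambda=\kappa\ln(N+1)$, so that $3\Lambda>1$. Fix a set $\cC$ and write $B=B(\cC)$. We cover three ranges of revenue with different lists.

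\emph{Revenue below $1$.} Let $F=\sum_if_i(0)\ge B$. Under $p^{{\rm mk},0}$ we have $p_iw_i=f_i(0)$ and $w_i=\beta_if_i(0)\le f_i(0)$. Therefore
\begin{equation}\label{eq:low}
2\,\rev(\cC,p^{{\rm mk},0})\ge\frac{2F}{1+F}\ge\min\{B,1\}.
\end{equation}

\emph{Revenue between $1$ and $3\Lambda$.} By Proposition~\ref{pro:bench}, $p^{{\rm mk},\tau}$ earns at least $\tau$ whenever $\tau\le B$. Therefore
\begin{equation}\label{eq:mid}
\int_1^{3\Lambda}\rev(\cC,p^{{\rm mk},\tau})\,\frac{\de\tau}{\tau}\ge\big(\min\{B,3\Lambda\}-1\big)^+ .
\end{equation}

\emph{Revenue above $3\Lambda$.} Let $v=\max\{0,\max_{i\in\cC}v_i\}$. At any prices, the entropy of the customer's choice, including no purchase, is at most $\ln(N+1)$. Since $q_i\le w_i$,
\[
p_i=v_i+\beta_i^{-1}\ln(1/w_i)\le v+\kappa\ln(1/q_i).
\]
Multiplying by $q_i$ and summing at the benchmark prices gives $B\le v+\Lambda$.

Under $p^{\rm val}$, each offered product has $p_i\ge v_i/2$ and $\ln w_i=v_i/(2\kappa)$. The entropy equals $\ln(1+S)-\sum_iq_i\ln w_i$, and $\ln(1+S)\ge v/(2\kappa)$. Hence $\sum_iq_iv_i\ge v-2\Lambda\ge B-3\Lambda$, and
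\begin{equation}\label{eq:high}
2\,\rev(\cC,p^{\rm val})\ge(B-3\Lambda)^+ .
\end{equation}

The right-hand sides of \eqref{eq:low}, \eqref{eq:mid} and \eqref{eq:high} sum to $B$. Taking expectations gives
\[
\OPT\le\big(4+\ln(3\Lambda)\big)\LIST\le(\ln\Lambda+6)\,\LIST .
\]

If $\kappa=N^{o(1)}$, every fixed $a$ satisfies the hypothesis of Proposition~\ref{pro:LB} for large $N$. So the lower limit of $\Giid(N,\kappa)/\ln(\kappa\ln N)$ is at least $c_a$. Since $c_a\to1$ as $a\to\infty$, the claim follows.

\subsection{Proof of Theorem~\ref{thm:iid}}

Let $\bar g(\tau)$ be the mean of $g_i(\tau)$ under $\mathcal D$. For real $m\in[1,N]$, let $\tau_m$ solve $\tau=m\bar g(\tau)$. Conditional on $|\cC|=n$, the instance is independent and has $G(\tau_m)=\tau_mn/m$. By Lemma~\ref{lem:key},
\[
\E\big[\rev(\cC,p^{\tau_m})\bigm||\cC|=n\big]\ \ge\ \frac{\min\{m,n\}}{m+n}\;\E\big[B(\cC)\bigm||\cC|=n\big].
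\]
Let $\mu$ be the measure on $[1,N]$ with density $1/(2m\ln2)$ and unit atoms at $1$ and at $N$. Its mass is $2+\frac12\log_2N$. Direct integration gives
\[
\int\frac{\min\{m,n\}}{m+n}\,\mu(\mathrm dm)=\chi\Big(\frac1{n+1}\Big)+\chi\Big(\frac n{N+n}\Big),\qquad
\chi(z)=z+\frac{\ln(2-2z)}{2\ln2}.
\]
The function $\chi$ is concave with $\chi(0)=\chi(1/2)=1/2$. Both arguments lie in $[0,1/2]$, so the integral is at least $1$. Averaging over $n$ yields
\[
\OPT\le\int R(p^{\tau_m})\,\mu(\mathrm dm)\le\big(2+\tfrac12\log_2N\big)\LIST .
\]
Together with Theorem~\ref{thm:spread}, this proves the upper bounds.

For the lower bound, put $\kappa'=\min\{\kappa,N^{1/11}\}$. For $N$ above an absolute constant, Proposition~\ref{pro:LB} applies with $a=2$ and spread $\kappa'$. It gives
\[
\Giid(N,\kappa)\ge c_2\ln\frac{\kappa'\ln N}{16}=\Omega\big(\ln\min\{N,\kappa\ln N\}\big).
\]
For the remaining values of $N$, the bound $\Giid\ge1$ suffices.

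\subsection{Proof of Theorem~\ref{thm:all}}\label{app:all}

\emph{Upper bound.} Under the capped list, $w_i=\min\{e^{\alpha_i-1},1\}$. We claim that $p_iw_i\ge g_i(0)$. If $\alpha_i\le1$, then $p_iw_i=f_i(0)\ge g_i(0)$. If $\alpha_i>1$, then $p_iw_i=\alpha_i/\beta_i$. By~\eqref{eq:g}, the number $y=\beta_ig_i(0)$ solves $y=e^{\alpha_i-1-y}$. If $y>\alpha_i$, the right-hand side would be less than $1$, a contradiction. This proves the claim. Since $1+S\le|\cC|+1$, Lemma~\ref{lem:key} with $\tau=0$ gives
\[
\rev(\cC,p^{\rm cap})\ge\frac{\sum_ig_i(0)}{|\cC|+1}\ge\frac{B(\cC)}{|\cC|+1}.
\]

\emph{The instance.} Write $\xi=\xi_N$ and $\lambda=(N-1)/(N-1+\xi)$. Fix $A\ge N$, $M\ge2$ and an integer $h\ge1$. Take the complete $N$-ary tree of depth $h$ and number its leaves from left to right. Write $\omega j$ for the $j$-th child of a node $\omega$. Leaf $k$ carries one popular and one niche product, both of value $M^k$. Define a law $Q$ on sets as follows.
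\begin{enumerate}
\item Choose a depth uniformly from $\{0,\dots,h-1\}$, and a node $\omega$ uniformly at that depth.
\item Independently for $j=1,\dots,N$, choose a uniform leaf $k_j$ in the subtree of $\omega j$. Thus $k_1<\dots<k_N$.
\item Take the popular products at $k_1,\dots,k_{N-1}$. At $k_N$, take the popular product with probability $\lambda$ and the niche product otherwise.
\end{enumerate}
The law of $\cC$ has density $M^{-k_N}/Z$ with respect to $Q$, where $Z=\E_Q[M^{-k_N}]$. By Lemma~\ref{lem:two}, $Z\cdot\OPT\ge1-\varepsilon_A$.

\emph{The revenue of a list.} Fix a list $p$, and let $w_k\in[0,e^A]$ be the weight of the popular product at leaf $k$. Let $\phi_\omega(s)$ and $\psi_\omega(s)$ be the averages of $e^{-sw_k}$ and $w_ke^{-sw_k}$ over the leaves in the subtree of $\omega$.

We have $Z\cdot R(p)=\E_Q[M^{-k_N}\rev(\cC,p)]$. By Lemma~\ref{lem:two}, the first $N-1$ products contribute at most $(1+N/A)/M\le2/M$ to this quantity. For the last product we use Lemma~\ref{lem:two}, then~\eqref{eq:laplace}, and then the independence of the leaves given $\omega$. This gives
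\begin{equation}\label{eq:tree}
Z\cdot R(p)\le\E_\omega\int_0^\infty e^{-s}\big[\lambda\psi_{\omega N}(s)+1-\lambda\big]\prod_{j<N}\phi_{\omega j}(s)\de s+\frac1A+\frac2M .
\end{equation}

\emph{Replacing children by their parent.} Let $F$ be a function on the leaves with values in $[0,K]$, and let $F_\omega$ be its average over the subtree of $\omega$. Along a uniformly random path from the root, these averages form a martingale in $[0,K]$. The expected squares of its $h$ increments therefore sum to at most $K^2$. Since the depth of $\omega$ is uniform,
\[
\E_\omega\frac1N\sum_{j=1}^N(F_{\omega j}-F_\omega)^2\le\frac{K^2}h,\qquad\text{and so}\qquad
\E_\omega\sum_{j=1}^N|F_{\omega j}-F_\omega|\le\frac{NK}{\sqrt h}
\]
by the Cauchy--Schwarz inequality. For each $s$, apply this to $\phi$ with $K=1$ and to $\psi$ with $K=e^A$. In~\eqref{eq:tree} the bracket is at most $e^A$ and every other factor is at most $1$. Replacing each child by $\omega$, one factor at a time, thus changes the right-hand side by at most $2Ne^A/\sqrt h$.

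\emph{The remaining integral.} We have $\psi_\omega=-\phi_\omega'$ and $\phi_\omega(0)=1$. Integration by parts gives
\[
\int_0^\infty e^{-s}\big[\lambda\psi_\omega+1-\lambda\big]\phi_\omega^{N-1}\de s=\int_0^\infty e^{-s}J(\phi_\omega(s))\de s,\qquad
J(x)=\lambda\frac{1-x^N}N+(1-\lambda)x^{N-1}.
\]
By the choice of $\lambda$, $J'(x)=\lambda x^{N-2}(\xi-x)$, so $J$ is maximized on $[0,1]$ at $\xi$. The equation defining $\xi$ says that $(1-\xi^N)/N=\xi^{N-1}=1/(N+\xi)$. Hence $J(\xi)=1/(N+\xi)$, and
\[
Z\cdot\LIST\le\frac1{N+\xi}+\frac1A+\frac2M+\frac{2Ne^A}{\sqrt h}.
\]
Letting $h,M\to\infty$ and then $A\to\infty$ gives $\Gall(N,\infty)\ge N+\xi$. Finally, $\xi^{N-1}\ge1/(N+1)$ implies $\xi\ge1-\ln(N+1)/(N-1)$.

\subsection{Proof of Theorem~\ref{thm:hard}}

We use the following theorem of Bhangale and Khot~\cite{BK}. There is $c'>0$ such that, for every sufficiently large constant $\Delta$, approximating the independence number of graphs of maximum degree $\Delta$ within a factor $c'\Delta/\ln^2\Delta$ is NP-hard under randomized reductions.

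Take $\Delta=N-1$. The instance of Lemma~\ref{lem:graph} has rational data of polynomial length. By that lemma, a $\rho$-approximation of $\LIST$ gives a $(4C\rho\ln^3N)$-approximation of the independence number. For $\rho=cN/\ln^5N$ with $c$ small enough, this factor is at most $c'\Delta/\ln^2\Delta$.

\section{Proof of Proposition~\ref{pro:bench}}

For all prices and all $b\ge0$,
\[
(1+S)\big(\rev(\cC,p)-b\big)=\sum_i(p_i-b)w_i-b\ \le\ \sum_if_i(b)-b,
\]
with equality at $p_i=b+1/\beta_i$. The right-hand side is continuous and strictly decreasing in $b$. It is nonnegative at $0$ and tends to $-\infty$, so it has a unique root $b^*$. Taking $b=b^*$ shows that no prices earn more than $b^*$, and that the stated prices earn exactly $b^*$. For $b=\tau\le b^*$ the right-hand side is nonnegative, which gives the last claim.

\section{Proof of Lemma~\ref{lem:key}}

Since $\sum_iq_i\le1$ and $q_i\le w_i/(1+w_i)$, any prices satisfy
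\[
\rev(\cC,p)\le\tau+\sum_i(p_i-\tau)^+q_i\le\tau+\sum_ig_i(\tau).
\]

Now use the list $p^\tau$ on an independent instance. Index products by their slots, and set $w_i=g_i(\tau)=0$ for an empty slot. Let $S_{-i}=S-w_i$, and let $\pi=\E[1/(1+S)]$ be the probability of no purchase. By the definition of $p_i^\tau$, we have $(p_i^\tau-\tau)w_i=(1+w_i)g_i(\tau)$. Therefore
\[
(p_i^\tau-\tau)q_i=g_i(\tau)\,\frac{1+w_i}{1+w_i+S_{-i}}\ge\frac{g_i(\tau)}{1+S_{-i}} .
\]
Here $g_i(\tau)$ depends only on slot $i$, and $S_{-i}\le S$ depends only on the other slots. So the expectation of the right-hand side is at least $\pi\,\E[g_i(\tau)]$. Summing over the slots,
\[
R(p^\tau)=\tau\,\E\sum_iq_i+\E\sum_i(p_i^\tau-\tau)q_i\ \ge\ (1-\pi)\tau+\pi G(\tau)\ \ge\ \min\{\tau,G(\tau)\}.
\]

\section{Proof of Proposition~\ref{pro:LB}}

We first record a bound for i.i.d.\ weights in $[0,1]$ with mean $V>0$. By convexity, $\E[e^{-sw_1}]\le1-V(1-e^{-s})$. Substituting $t=1-e^{-s}$ in~\eqref{eq:laplace} gives
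\begin{equation}\label{eq:inverse}
\E\frac1{1+w_1+\dots+w_{n-1}}\le\int_0^1(1-Vt)^{n-1}\de t\le\min\Big\{1,\frac1{nV}\Big\}.
\end{equation}

\emph{The products.} Let $\alpha=0$, so that all weights lie in $[0,1]$. Let $\beta$ have density proportional to $\beta^{2a}$ on $[1/\kappa,1]$, with $\beta=1$ if $\kappa=1$. Let $D(y)=\E[e^{-\beta y}]$ be the mean weight at price $y$, and put $y_0=2a$. We claim that
\begin{equation}\label{eq:mono}
y^aD(y)\ \text{ is nonincreasing on }[y_0,\infty).
\end{equation}
It suffices to show that $-yD'(y)/D(y)\ge a$ there. If $\kappa=1$, this ratio equals $y$. Otherwise it is the mean of the density proportional to $u^{2a}e^{-u}$ restricted to $[y/\kappa,y]$. Such a mean is nondecreasing in both endpoints of the interval, so it is at least the mean on $[0,2a]$. The latter is at least $a$, because the density is increasing on $[0,2a]$.

\emph{The size.} Put $y_1=\frac14\kappa\ln N$. We may assume $y_1>y_0$, since the proposition is trivial otherwise. Let $Y$ take values in $[y_0,y_1]$, with $\prob(Y\ge y)=y_0/y$ on this interval. Then $\E[Y]\ge y_0\ln(y_1/y_0)$. Given $Y$, the set consists of
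\[
n=\lceil a/D(Y)\rceil\le(a+1)/D(Y)
\]
i.i.d.\ products. Since $\prob(\beta\le2/\kappa)\ge\kappa^{-2a-1}$, we have $D(Y)\ge D(y_1)\ge\kappa^{-2a-1}N^{-1/2}$. The hypothesis therefore gives $n\le N$.

\emph{The benchmark.} Given $Y$, charging $Y$ for every product leads to a sale with probability at least $1-1/(nD(Y))\ge1-1/a$, by~\eqref{eq:inverse}. The benchmark does at least as well on every set. Hence
\begin{equation}\label{eq:optLB}
\OPT\ge(1-1/a)\,y_0\ln(y_1/y_0).
\end{equation}

\emph{A list.} Fix a list, and let $V=\E[w]$ and $U=\E[pw]$ for one random product. We may assume $V>0$. Choose $z\ge y_0$ with $D(z)=\min\{V,D(y_0)\}$. A product priced above $y$ has weight at most $e^{-\beta y}$. So by~\eqref{eq:mono},
\[
U=\int_0^\infty\E\big[w\,\mathbf 1\{p>y\}\big]\de y\le zV+\int_z^\infty D(y)\de y\le zV+\frac{zD(z)}{a-1}\le\frac a{a-1}\,zV .
\]
Using $q_i\le w_i/(1+S-w_i)$, independence and~\eqref{eq:inverse}, we obtain
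\[
\E[\rev(\cC,p)\mid Y]\le nU\min\Big\{1,\frac1{nV}\Big\}\le\frac a{a-1}\,z\min\{1,nV\}.
\]
If $z=y_0$, this is at most $ay_0/(a-1)$. Otherwise $V=D(z)$, and we put $z'=z(a+1)^{-1/a}$. For $Y\le z$, \eqref{eq:mono} gives $nV\le(a+1)D(z)/D(Y)\le(Y/z')^a$. For $Y>z$ we have $(Y/z')^a\ge1$. Since $\prob(Y\ge y)\le y_0/y$ for all $y>0$,
\[
\E\min\{1,nV\}\le\E\min\{1,(Y/z')^a\}=\int_0^1\prob\big(Y\ge z't^{1/a}\big)\de t\le\frac a{a-1}\cdot\frac{y_0}{z'} .
\]
In both cases $R(p)\le(1-1/a)^{-2}(a+1)^{1/a}y_0$. Dividing~\eqref{eq:optLB} by this bound completes the proof.

\section{Proof of Lemma~\ref{lem:graph}}

We have $Z\cdot R(p)=\sum_kN^{-k}\rev(\cC_k,p)$. For the lower bound, price each vertex $k$ of a maximum independent set at $N^k$ and withdraw all other products. Each such $k$ is the only product on offer in $\cC_k$, where it earns $N^k/(1+e)\ge N^k/4$.

For the upper bound, fix a list. Then $w_k\in[0,1]$ and $p_k=N^k\ln(1/w_k)$. Greedy coloring gives $n\le N\iota$. We split $Z\cdot R(p)$ into three parts.
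\begin{itemize}
\item \emph{Products $j<k$ in $\cC_k$.} They earn at most $\sum_{j<k}N^j/e\le N^{k-1}$. Their total contribution is at most $n/N\le\iota$.
\item \emph{Product $k$ in $\cC_k$, when $w_k\le1/N$.} It contributes at most $w_k\ln(1/w_k)\le(\ln N)/N$. The total is at most $\iota\ln N$.
\item \emph{Product $k$ in $\cC_k$, when $w_k>1/N$.} Divide these vertices into $\lceil\log_2N\rceil$ classes, within each of which the weights differ by a factor of at most $2$. Let $d_k$ be the number of neighbors $j<k$ in the class of $k$. Product $k$ is bought from $\cC_k$ with probability at most $2/(1+d_k)$, so it contributes at most $2\ln N/(1+d_k)$.

Within a class, the vertices with $d_k<r$ can be properly colored with $r$ colors by taking them in increasing order. So there are at most $r\iota$ of them, and the $j$-th smallest value of $1+d_k$ in the class is at least $\lceil j/\iota\rceil$. Since the class has at most $N\iota$ vertices, the sum of $1/(1+d_k)$ over it is at most $\iota(1+\ln N)$.
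\end{itemize}
Altogether,
\[
Z\cdot R(p)\le\iota\,(1+\ln N)\big(1+2\lceil\log_2N\rceil\ln N\big)\le C\,\iota\ln^3N .
\]

\section{Proof of Lemma~\ref{lem:two}}

A popular product has weight $w_i=e^{-A(p_i-v)/v}$. Since $q_i\le w_i$,
\[
p_iq_i\le vq_i+(p_i-v)^+w_i\le vq_i+\frac v{eA}.
\]
Offered alone at the price $v(1-A^{-1/2})$, it earns $v(1-A^{-1/2})/(1+e^{-\sqrt A})$.

A niche product has $p_iw_i\le f_i(0)=v$, and so $p_iq_i\le v/(1+S-w_i)$. Offered alone at the price $1/\beta_i$, it earns $v/(1+e^{-A-1})$.

In both cases the stand-alone revenue is $v$ times a factor that depends only on $A$ and tends to $1$. The benchmark can earn this amount by withdrawing all other products.

\end{document}
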